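# A Two-Point Proof of the Subdifferential Characterization of Quasiconvexity

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem, due to Aussel–Corvellec–Lassonde and to Luc, that a lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space is quasiconvex exactly when its Clarke subdifferential is quasimonotone. No mean value theorem is used. If $f$ is not quasiconvex, one application of Ekeland's principle to a function of two variables produces both points of a pair violating quasimonotonicity.

## 1. Introduction

How much of the shape of a nonsmooth function can be read from its subgradients? For lower semicontinuous functions on Banach spaces, Correa–Jofré–Thibault [6] proved that convexity is equivalent to monotonicity of the Clarke subdifferential. The corresponding equivalence between quasiconvexity and quasimonotonicity was found by Hassouni [10] for locally Lipschitz functions on separable Banach spaces. Aussel–Corvellec–Lassonde [2] and, independently, Luc [14] extended it to lower semicontinuous functions on all Banach spaces.

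The difficult half is to pass from the subdifferential to the function. The proofs known to us, including the later ones for other subdifferentials [1,3,4], rest on an approximate mean value theorem such as Zagrodny's [16]. In [2], that theorem yields a three-point lemma. The lemma is applied twice, and a geometric argument places the second segment where the first subgradient is still under control. Ivanov–Zlateva [12] avoid the mean value theorem in the convex case by means of barrier functions. Their proof ends by writing $f$ as a supremum of affine functions, so it is specific to convexity.

This note proves the quasiconvex characterization (Theorem 4.1) by looking for the two points at once. The motivation is that, at a local minimizer of
$$f(x)+f(y)+\varepsilon\|x-y\|$$
with $x\neq y$, there are subgradients at $x$ and $y$ pointing towards each other, which is what quasimonotonicity forbids. If $f$ has a bump on a segment, the bump keeps $x$ and $y$ apart, and a barrier $b$ keeps them near the segment. We add the barrier in the form $\max\{b(x),b(y)\}$. This term cannot increase when one point is replaced by the other, so it does not disturb the signs.

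The argument uses only Ekeland's principle and the first-order condition at a local minimum, each in a single step. These are the two facts from which the mean value theorem is itself derived. The mean value theorem, the three-point lemma and the second segment all disappear, and no limit has to be taken. We also shorten the proof of the converse, and recover the convex characterization (Theorem 4.3) as in [2].

Several ingredients are borrowed. Applying Ekeland's principle near a segment is the usual route to mean value inequalities (see [13,16]), and the use of a barrier there comes from [12]. Doubling the variables is a classical device in the theory of viscosity solutions [7], where it serves to bring two points together. What we have not found in the literature is the two-point minimization above, with the points kept apart and a common barrier.

## 2. Convexity and monotonicity

Let $X$ be a real Banach space with closed unit ball $B_X$, dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. We write $[u,w]$ for the closed segment joining $u$ and $w$, and $\operatorname{dom}f$ for the set where a function $f:X\to\mathbb R\cup\{+\infty\}$ is finite. The function $f$ is *quasiconvex* if
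$$f(v)\le\max\{f(u),f(w)\}\qquad\text{whenever } v\in[u,w].$$

A multi-valued operator $A:X\to X^*$ is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ for all $x^*\in A(x)$ and $y^*\in A(y)$. It is *quasimonotone* if there are no $x,y\in X$, $x^*\in A(x)$ and $y^*\in A(y)$ such that
$$\langle x^*,y-x\rangle>0\qquad\text{and}\qquad\langle y^*,x-y\rangle>0. \tag{2.1}$$

The next proposition is needed only for Theorem 4.3.

**Proposition 2.1.**

(i) *A function $f:X\to\mathbb R\cup\{+\infty\}$ is convex exactly when all the functions $f+\alpha$, $\alpha\in X^*$, are quasiconvex.*

(ii) *An operator $A:X\to X^*$ is monotone exactly when all the operators $A+\alpha$, $\alpha\in X^*$, are quasimonotone.*

**Proof.** (i) If $f$ is convex, so is every $f+\alpha$. Conversely, given $u,w\in\operatorname{dom}f$, choose $\alpha\in X^*$ such that $f+\alpha$ takes the same value at $u$ and $w$. On $[u,w]$, the quasiconvexity inequality for $f+\alpha$ is then its convexity inequality, from which $\alpha$ cancels.

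(ii) Let $x^*\in A(x)$ and $y^*\in A(y)$. The numbers $\langle x^*+\alpha,y-x\rangle$ and $\langle y^*+\alpha,x-y\rangle$ have sum $\langle x^*-y^*,y-x\rangle$, and they are equal when $\alpha=-(x^*+y^*)/2$. Hence some $\alpha$ makes both positive if and only if $\langle x^*-y^*,x-y\rangle<0$. □

**Remark 2.2.** This is [2, Proposition 2.1], where the two parts are traced to Crouzeix [8] and Hassouni [11].

## 3. Properties of the subdifferential

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. For $x\in\operatorname{dom}f$ and $h\in X$, Rockafellar's directional derivative is
$$f^\uparrow(x;h)=\sup_{\varepsilon>0}\ \inf_{\gamma>0}\ \sup_{\substack{\|z-x\|<\gamma\\ f(z)\le f(x)+\gamma\\ 0<t<\gamma}}\ \inf_{\|k-h\|<\varepsilon}\frac{f(z+tk)-f(z)}{t}.$$
The Clarke subdifferential $\partial f(x)$ consists of the $x^*\in X^*$ with $\langle x^*,h\rangle\le f^\uparrow(x;h)$ for all $h\in X$. It is empty when $x\notin\operatorname{dom}f$.

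We take three standard facts from the literature.

(a) *Ekeland's principle* [9]. Let $(M,\rho)$ be a complete metric space, let $F:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below and finite somewhere, and let $\varepsilon>0$. Then there is $p\in M$ with $F(p)$ finite and $F(p)\le F(q)+\varepsilon\rho(p,q)$ for all $q\in M$.

(b) *First-order condition.* Let $g:X\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous, and finite and Lipschitz near $x\in\operatorname{dom}f$. If $f+g$ has a local minimum at $x$, then $0\in\partial f(x)+\partial g(x)$. That is, some $x^*\in\partial f(x)$ satisfies
$$\langle x^*,z-x\rangle\ge g(x)-g(z)\qquad\text{for all } z\in X.$$
This is Fermat's rule combined with the basic sum rule; see [15], [5, Section 2.9], or [13, Section 2] for this formulation.

(c) *Linear perturbations* [5]. For $\alpha\in X^*$, one has $\partial(f+\alpha)=\partial f+\alpha$. This is used only in Theorem 4.3.

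For quasiconvex functions, the definition of $f^\uparrow$ gives the following directly.

**Lemma 3.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasiconvex. Suppose that $x^*\in\partial f(x)$ and $\langle x^*,y-x\rangle>0$. Then there is a sequence $x_n\to x$ with $f(x_n)<f(y)$. In particular, $f(x)\le f(y)$.*

**Proof.** Since $f^\uparrow(x;y-x)>0$, there are $\varepsilon>0$, points $x_n\to x$ in $\operatorname{dom}f$ and numbers $t_n\in\,]0,1[$ such that $f(x_n+t_nk)>f(x_n)$ whenever $\|k-(y-x)\|<\varepsilon$. For large $n$ we may take $k=y-x_n$, which gives
$$f(x_n)<f\big(x_n+t_n(y-x_n)\big)\le\max\{f(x_n),f(y)\}.$$
Thus $f(x_n)<f(y)$ for large $n$. Lower semicontinuity gives $f(x)\le f(y)$. □

## 4. The characterizations

**Theorem 4.1.** *A lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space $X$ is quasiconvex if and only if its Clarke subdifferential $\partial f$ is quasimonotone.*

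**Proof.** Suppose that $f$ is not quasiconvex. Take $u,w\in\operatorname{dom}f$ and $v\in[u,w]$ with $f(v)>\max\{f(u),f(w)\}$, the value $f(v)=+\infty$ being allowed. Let $d$ be the distance to $[u,w]$. Choose $\varepsilon>0$ so small that
$$f(z)>\max\big\{f(u)+3\varepsilon\|z-u\|,\ f(w)+3\varepsilon\|z-w\|\big\} \tag{4.1}$$
holds at $z=v$. Since $f$ is lower semicontinuous and $[u,w]$ is compact, there is $\delta>0$ such that (4.1) holds on $v+\delta B_X$ and $f$ is bounded below on $\{d\le\delta\}$. The latter set is the union of the closed sets
$$U=[u,v]+\delta B_X,\qquad W=[v,w]+\delta B_X.$$
A ball that meets both $[u,v]$ and $[v,w]$ contains $v$, by convexity. Hence $U\cap W\subset v+\delta B_X$, and (4.1) holds on $U\cap W$.

Put $b=1/(\delta-d)$ on $\{d<\delta\}$ and $b=+\infty$ elsewhere. The function $b$ is convex, lower semicontinuous, locally Lipschitz on $\{d<\delta\}$, and minimal at $u$ and $w$. Consider
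$$F(x,y)=f(x)+f(y)+\max\{b(x),b(y)\}+2\varepsilon\|x-y\|$$
on the complete space $U\times W$, with the metric $\|x-x'\|+\|y-y'\|$. It is lower semicontinuous, bounded below, and finite at $(u,w)$. Let $(x,y)$ be the point given by (a) for the constant $\varepsilon$. Then $f$ and $b$ are finite at $x$ and $y$. Varying only the first variable, we obtain
$$f(x)+g(x)\le f(z)+g(z)\qquad\text{for all } z\in U, \tag{4.2}$$
where $g$ is the convex function on $X$ given by
$$g(z)=\max\{b(z),b(y)\}+2\varepsilon\|z-y\|+\varepsilon\|z-x\|.$$
The first term of $g$ takes its least value $b(y)$ both at $z=u$ and at $z=y$. Therefore
$$g(u)-g(x)\le3\varepsilon\|x-u\|\qquad\text{and}\qquad g(x)-g(y)\ge\varepsilon\|x-y\|. \tag{4.3}$$

By the first of these inequalities and (4.2) with $z=u$, we have $f(x)\le f(u)+3\varepsilon\|x-u\|$. So (4.1) fails at $x$, whence $x\notin W$. Consequently $x\ne y$, and $\{d<\delta\}\setminus W$ is an open neighborhood of $x$ contained in $U$. By (4.2), $f+g$ has a local minimum at $x$. Now (b) and the second inequality in (4.3) give $x^*\in\partial f(x)$ with
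$$\langle x^*,y-x\rangle\ge g(x)-g(y)\ge\varepsilon\|x-y\|>0.$$
For the same pair $(x,y)$, exchanging the roles of $(x,u,U)$ and $(y,w,W)$ gives $y^*\in\partial f(y)$ with $\langle y^*,x-y\rangle>0$. Thus (2.1) holds, and $\partial f$ is not quasimonotone.

Conversely, let $f$ be quasiconvex, and suppose that $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$ satisfy (2.1). Lemma 3.1 gives $x_n\to x$ with $f(x_n)<f(y)$. For large $n$ we have $\langle y^*,x_n-y\rangle>0$, so the same lemma gives $f(y)\le f(x_n)$. This is a contradiction. □

**Remark 4.2.** The inequality $f(x)\le f(y)$ in Lemma 3.1 is known (see [1]), and the way quasiconvexity enters its proof comes from the proof of [2, Theorem 4.1]. Retaining the points $x_n$ in the statement lets us apply the lemma twice, in place of the estimate of a second directional derivative made in [2].

The convex case follows by the linear perturbation argument of [2].

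**Theorem 4.3.** *A lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space $X$ is convex if and only if its Clarke subdifferential $\partial f$ is monotone.*

**Proof.** By Theorem 4.1 and (c), for each $\alpha\in X^*$ the quasiconvexity of $f+\alpha$ is equivalent to the quasimonotonicity of $\partial f+\alpha$. Apply the two parts of Proposition 2.1. □

**Remark 4.4.** In the proof that quasimonotonicity implies quasiconvexity, the subdifferential enters only through (b), and a weaker form of (b) is enough. Suppose that the functional $x^*$ in (b) is only the weak\* limit of a sequence $x_n^*\in\partial f(x_n)$ with $x_n\to x$. The proof then gives such sequences at both $x$ and $y$. Weak\* convergent sequences are bounded, so
$$\langle x_n^*,y_n-x_n\rangle\to\langle x^*,y-x\rangle>0,\qquad\langle y_n^*,x_n-y_n\rangle\to\langle y^*,x-y\rangle>0,$$
and quasimonotonicity fails again. This implication therefore holds for every feasible subdifferential in the sense of [12, Definition 1]. As noted there, that class contains the presubdifferentials of Correa–Jofré–Thibault.
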